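# THE SPARE CAPACITY NEEDED FOR IRREVOCABLE QUALITY-OF-SERVICE RESERVATIONS IN CONNECTION-ORIENTED NETWORKS

Claude

*Autonomous unpublished manuscript*

The market of Thomas, Teneketzis, and MacKie-Mason optimally divides end-to-end Quality of Service (QoS) requirements among the resources of fixed routes, for a static population of users. We determine how much of this optimality survives when connections arrive and depart arbitrarily, holding times are unknown, and reservations cannot be revised. We consider traffic that the static problem can carry at every instant, and ask by what factor the capacities of $n$ resources must be enlarged, in the worst case, to carry it online. For additive delay bounds $\sum_v w_v/r_v\le D$, the optimal factor is $\Theta(n^{1/4})$. If small connections instead minimize their cost at linear prices, posted deterministically before each arrival, the optimal factor is $\Theta(\sqrt{n/\log n})$. Both are cases of tight bounds for QoS sets with limited substitution among resources. For arbitrary compact, strictly convex QoS sets, the optimal factor is $\Theta(n/\log^2 n)$. The first and third lower bounds also hold for randomized policies.

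*Subject classifications:* Networks: resource reservation, pricing. Analysis of algorithms: online algorithms, lower bounds.

## 1. INTRODUCTION

An end-to-end QoS requirement can usually be met in many ways. A connection may, for example, accept a long delay at a congested link and compensate by reserving more bandwidth elsewhere. Thomas, Teneketzis, and MacKie-Mason (2002), henceforth TTM, showed that a market can make these tradeoffs optimally. An auctioneer adjusts resource prices, and service providers buy the cheapest bundles that meet each requirement. Related work on partitioning QoS requirements treats given link costs (Raz and Shavitt 2000, Lorenz and Orda 2002) or dimensioning for forecast demand (Cho et al. 2005).

The problem solved by TTM is static. In their §5 they leave open the problem of anticipating future requests, and they observe that the necessary traffic statistics may be unavailable. We study this problem without statistics. The difficulty is that a bundle chosen at setup stays in place after the congestion that justified it has moved elsewhere.

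The closest results concern online load balancing on $n$ machines or links. Logarithmic competitive ratios are possible when jobs never leave (Aspnes et al. 1997) or may be rerouted (Awerbuch et al. 2001). With unknown durations and no reassignment, the ratio is $\Theta(\sqrt n)$ for restricted assignment (Azar et al. 1994, 1997). For unrelated machines, Armon et al. (2003) proved a lower bound of $\Omega(n/\log n)$, while $O(n)$ is immediate. Feldman et al. (2017) separated posted prices from general online algorithms, in a model where permanent jobs pay a fee per machine.

These lower bounds use jobs that can move entirely from one machine to another. A connection with a delay bound needs every link of its route, and can trade one link against another only at increasing cost. Also, the unrelated-machines bound concerns indivisible choices, whereas the QoS sets of TTM are convex. Both differences turn out to change the answer.

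The contributions of this paper are the following tight bounds on the factor by which capacities must be enlarged. The parameter $\alpha$, defined in §2, limits substitution among resources, and $\sigma=\alpha/(1+\alpha)$. Additive delay bounds have $\alpha=1$.

| QoS sets | Policies | Optimal factor |
|---|---|---|
| $\alpha$-elastic, at most $h$ resources per route | all | $\Theta(\min\{h^\alpha,n^{\sigma/2}\})$ |
| $\alpha$-elastic, small connections | deterministic posted prices | $\Theta((n/\log n)^\sigma)$ |
| compact and strictly convex | all | $\Theta(n/\log^2 n)$ |

We borrow three ideas. Ordering loaded resources by seniority comes from the Robin Hood algorithm of Azar et al. (1997). Elimination among equally loaded resources appears in the lower bound of Azar et al. (1995). Proposition 4.1 adapts the cyclic load transfer method of Armon et al. (2003).

In §2 we formulate the problem, in §3 we prove the first bound, and in §4 we prove the other two. In §5 we translate the results into welfare terms and discuss the model. Auxiliary propositions are proved in the appendices.

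## 2. PROBLEM FORMULATION

There are $n$ resources, each a pair consisting of a link and a resource type. Units are chosen so that every nominal capacity is $1$. For $r\in\mathbb R^n_+$ we write $r(S)=\sum_{v\in S}r_v$ and $\|r\|=\sum_v r_v$. The symbol $\wedge$ denotes the coordinatewise minimum, $e_v$ a unit vector, and $\mathbf 1$ the all-ones vector.

Connection $j$ has a nonempty closed *QoS set* $F_j\subseteq\mathbb R^n_+$, consisting of the reservations that meet its requirement. Extra resources do no harm, so we take $F_j$ to be upward closed. Membership in $F_j$ depends only on the coordinates in the connection's *route*.

Any set of resources may be a route. This is the case, for instance, for $n$ links in series, each with a bypass of unlimited capacity.

A *traffic sequence* is a finite sequence of arrivals and departures. It is *admissible* if, after each event, the connections present have *witnesses* $r_j^*$ with

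$$r_j^*\in F_j,\qquad \sum_j r_j^*\le\mathbf 1. \tag{1}$$

These are the QoS and capacity constraints of TTM. The witnesses may change from one event to the next.

A *policy* sees $F_j$ when $j$ arrives and chooses $r_j\in F_j$, which stays fixed until $j$ departs. It knows nothing about future events. The *load* $x_v$ is the sum of $r_{jv}$ over the connections present.

The *capacity factor* of a policy is the supremum, over admissible sequences, of the largest load that ever occurs. For a randomized policy we use the expectation of this largest load, with the sequence fixed in advance.

We consider two alternative assumptions on the QoS sets.

**ASSUMPTION (E).** *Each QoS set $F$ is $\alpha$-elastic, for a fixed $\alpha>0$. That is, for all $r,r'\in F$ and $0<s<1$,*

$$s^{-\alpha}r\wedge(1-s)^{-\alpha}r'\in F.$$

**ASSUMPTION (C).** *Each QoS set is the upward closure of a compact set that is strictly convex in the coordinates of its route.*

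Assumption (C) is Assumption (A2) of TTM. Assumption (E) does not require convexity. It holds for a QoS set $\{r:\phi(r)\le D\}$ whenever

$$\phi(r\wedge r')\le\phi(r)+\phi(r'),\qquad \phi(tr)\le t^{-1/\alpha}\phi(r)\quad(t\ge1).$$

The following delay functions satisfy these conditions with $\alpha=1$:

- the additive bound $\sum_v w_v/r_v$;
- the queueing delay $\sum_v w_v/(r_v-\rho_v)_+$;
- the bound $b/\min_v r_v+\sum_v w_v/r_v$, of the type derived by Parekh and Gallager (1994).

Sums and minima here are over the route. Assumption (E) is preserved by intersections, so a connection may have several requirements.

By induction and upward closure, (E) gives the *merging property*: for finitely many $r^i\in F$ and $s_i>0$,

$$\sum_i s_i\le1\quad\Longrightarrow\quad\bigwedge_i s_i^{-\alpha}r^i\in F. \tag{2}$$

Throughout, $\sigma=\alpha/(1+\alpha)$ and $n$ is sufficiently large. The constants $C$, and those implicit in asymptotic notation, depend only on $\alpha$. We use two observations repeatedly.

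**Randomization.** If the QoS sets are convex, the expected reservations of a randomized policy with finite capacity factor form a deterministic policy. Its factor is no larger. Lower bounds for all deterministic policies on convex sets therefore extend to randomized policies.

**Seniority.** Given a threshold $H$, order the set $Z=\{v:x_v>H\}$ by the time of each member's most recent entry, earliest first, breaking ties by index. Suppose $v$ enters $Z$ at some arrival, and let $O_v$ be the set $Z$ just afterwards. As long as $v$ remains in $Z$, the initial segment of $Z$ ending in $v$ is contained in $O_v$.

## 3. THE OPTIMAL CAPACITY FACTOR FOR ELASTIC QoS

**THEOREM 3.1.** *Under Assumption (E), with at most $h$ resources per route, the optimal capacity factor is*

$$\Theta\big(\min\{h^\alpha,n^{\sigma/2}\}\big).$$

*A deterministic policy attains this order. The lower bound holds for randomized policies, even with arbitrarily small connections whose constraints have the form $\sum_{v\in U}r_v^{-1/\alpha}\le D$.*

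For additive delay bounds the factor is thus $\Theta(\min\{h,n^{1/4}\})$. Dividing the delay budget equally among the links has factor at most $h$. Hence, when $n\ge h^4$, no policy improves on equal division by more than a constant in the worst case.

**PROOF.** We proceed in four steps. We (i) prove the lower bound, (ii) attain $O(h^\alpha)$, (iii) construct a second policy, and (iv) show that it attains $O(n^{\sigma/2})$.

**(i)** Let $g=\min\{h,\lfloor n^{1/(2+2\alpha)}\rfloor\}$ and $d=\lfloor g^\alpha\rfloor$. For a set $U$ of $g$ resources, define the convex, $\alpha$-elastic set

$$E_U=\Big\{r:\sum_{u\in U}(2r_u)^{-1/\alpha}\le2g\Big\}.$$

A *batch on $U$* consists of $N$ connections with QoS set $E_U/N$, where $N$ is arbitrarily large. By §2 we may assume that the policy is deterministic.

By convexity, the policy's total reservation $r$ for a batch lies in $E_U$. Some $v\in U$ therefore has $(2r_v)^{-1/\alpha}\le2$, that is, $r_v\ge2^{-\alpha-1}$. Call one such $v$ the *winner* of the batch and the other members of $U$ its *losers*.

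As the witness for the batch, use $g^{-\alpha}/2$ at the winner and $1/2$ at each loser, divided equally among the $N$ connections. The total lies in $E_U$ because $g+(g-1)\le2g$.

A *champion of rank $k$* is a resource that has won $k$ batches still present, such that their $k(g-1)$ losers are distinct and no other route meets these $1+k(g-1)$ resources. An unused resource is a champion of rank $0$. To build a champion of rank $k+1$:

1. Build $g$ champions of rank $k$, one after another, on disjoint resources.
2. Send a batch on the set of these champions.
3. Terminate the $k$ earlier batches of each loser. This frees the losers of those earlier batches for reuse.

Let $n_k$ be the number of resources needed to build rank $k$. While the last of the $g$ champions is being built, each of the others occupies $1+k(g-1)$ resources. Thus $n_0=1$ and

$$n_{k+1}\le n_k+(g-1)\big(1+k(g-1)\big)\le n_k+(k+1)g(g-1).$$

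It follows that $n_d\le g^2d^2\le n$, so a champion of rank $d$ can be built.

At any moment, a resource belongs to at most $d$ batches that it wins and at most one that it loses. Its witness load is at most $dg^{-\alpha}/2+1/2\le1$, so the sequence is admissible. The final champion has load at least $2^{-\alpha-1}d=\Omega(\min\{h^\alpha,n^{\sigma/2}\})$.

**(ii)** For the $j$th arrival and each $v$ on its route, choose a point of $F_j$ whose $v$th coordinate is within $2^{-j}$ of the infimum over $F_j$. Merge these points by (2) with shares $1/h$, and reserve nothing off the route. Then $r_{jv}\le h^\alpha(r^*_{jv}+2^{-j})$ for every witness, so all loads are at most $2h^\alpha$.

**(iii)** We need two propositions, proved in Appendix A. The first compares a cheapest reservation with any other.

**PROPOSITION 3.1.** *Let $F$ be $\alpha$-elastic, let $\lambda\in(0,\infty)^n$, and let $r$ minimize $\lambda\cdot r$ over $F$, with value $c$. Put $K=2^{\alpha+1}$. For every $r^*\in F$ and $t>0$,*

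$$\lambda\cdot(r-tr^*)_+\le Kt^{-1/\alpha}c. \tag{3}$$

*If $\lambda_v\ge1$ for all $v\in S$, then also*

$$r(S)\le(K+1)\,r^*(S)^{1-\sigma}c^\sigma. \tag{4}$$

The second provides one reservation that protects every member of a chain of sets.

**PROPOSITION 3.2.** *Let $F$ be $\alpha$-elastic and let $P_1\subseteq\dots\subseteq P_k$ be sets of resources. There is $r\in F$ such that, for every $i$, every $S\subseteq P_i$, and every $r^*\in F$,*

$$r(S)\le C\,r^*(S)^{1-\sigma}\Big(r^*(P_i)+\frac{\|r^*\|}{n}\Big)^{3\sigma/4}\|r^*\|^{\sigma/4}.$$

Let $I=\lfloor\log_2\sqrt n\rfloor+1$ and $m_i=2^{-i}\sqrt n$. Then $m_i\ge1$ for $i<I$, and $m_I<1$. For a constant $M$ to be chosen, define thresholds

$$H_0=Mn^{\sigma/2},\qquad H_{i+1}=H_i+M2^{-i\sigma/4}n^{\sigma/2}\quad(0\le i<I).$$

The policy maintains the sets $Z_i=\{v:x_v>H_i\}$, each ordered by seniority. When a connection with QoS set $F$ arrives, it selects:

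- a point $a\in F$ with $a\le\mathbf 1$, which exists by admissibility;
- a point $b\in F$ minimizing $\|b\|$;
- for each $0\le i<I$, the point $r^i$ given by Proposition 3.2 for the initial segments of $Z_i$, including the empty segment.

Put $\beta=\sigma/(4\alpha)$ and $s_i=(1-2^{-\beta})2^{-\beta i}$, so that $\sum_{i\ge0}s_i=1$. The policy reserves

$$r=3^\alpha a\wedge3^\alpha b\wedge\bigwedge_{0\le i<I}(s_i/3)^{-\alpha}r^i,$$

which lies in $F$ by (2). For every $r^*\in F$, every $v$, and every $S$, the choice of $a$ and inequality (4) give

$$r_v\le3^\alpha,\qquad r(S)\le C\,r^*(S)^{1-\sigma}\|r^*\|^\sigma. \tag{5}$$

If $S$ lies in an initial segment $P$ of $Z_i$, then in addition

$$r(S)\le C2^{i\sigma/4}\,r^*(S)^{1-\sigma}\Big(r^*(P)+\frac{\|r^*\|}n\Big)^{3\sigma/4}\|r^*\|^{\sigma/4}. \tag{6}$$

None of these constants depends on $M$.

**(iv)** We prove by induction on $i$ that $|Z_i|\le m_i$ at all times. Then $Z_I$ is always empty, and every load is at most $H_I=O(n^{\sigma/2})$.

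Fix a time and witnesses (1) for the connections present. For $S=Z_0$, summing (5) and applying Hölder's inequality gives

$$H_0|S|\le x(S)\le C|S|^{1-\sigma}n^\sigma.$$

Hence $|Z_0|\le\sqrt n$ if $M\ge C$.

Now let $i<I$, assume the claim for $i$, and suppose that $S=Z_{i+1}$ has more than $m_i/2$ members. For $v\in S$, let $\tau_v$ be the arrival at which $v$ last entered $Z_i$, and let $O_v$ be the set $Z_i$ just after $\tau_v$. By the induction hypothesis, $O=\bigcup_{v\in S}O_v$ has at most $|S|m_i$ members.

For each connection $j$ present, let $S_j$ consist of those $v\in S$ for which $j$ arrived strictly after $\tau_v$. By (5), arrivals up to and including $\tau_v$ contribute at most $H_i+3^\alpha$ to $x_v$. Therefore

$$\sum_jr_j(S_j)\ge|S|\,(H_{i+1}-H_i-3^\alpha). \tag{7}$$

When $j$ arrived, all of $S_j$ belonged to $Z_i$. If $S_j$ is nonempty, the initial segment ending in its most junior member contained $S_j$ and was contained in $O$. We may thus apply (6), enlarging $S_j$ to $S$ and $P$ to $O$ on its right side. The three exponents sum to $1$, so Hölder's inequality and (1) yield

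$$\sum_jr_j(S_j)\le C2^{i\sigma/4}|S|^{1-\sigma}\big(|S|m_i+1\big)^{3\sigma/4}n^{\sigma/4}. \tag{8}$$

Combine (7) and (8), and use $|S|m_i\ge1$ and $|S|>m_i/2$. This gives

$$H_{i+1}-H_i-3^\alpha\le C'2^{i\sigma/4}(m_i^2n)^{\sigma/4}=C'2^{-i\sigma/4}n^{\sigma/2},$$

where $C'$ depends only on $\alpha$. Since $2^{-i\sigma/4}n^{\sigma/2}\ge1$, this contradicts the definition of $H_{i+1}$ once $M>C'+3^\alpha$.

Using the better of the two policies proves the theorem. □

## 4. RESERVATION THROUGH PRICES

### 4.1. Description of the Markets

In the market of TTM, a service provider facing prices $\lambda$ reserves a minimizer of $\lambda\cdot r$ over its QoS set. In the dynamic setting it matters when those prices are determined.

**Posted prices.** Before each arrival, the auctioneer announces $\lambda\in(0,\infty)^n$. The prices may be any deterministic function of the past, including all earlier QoS sets. The provider then buys a cheapest reservation, breaking ties arbitrarily.

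For this market we consider *small* connections, meaning that each QoS set contains a point with $\|r\|\le1$. When demand is divisible, as in TTM, any request in an admissible sequence can be cut into $n$ small ones.

**Negotiated prices.** The auctioneer may adjust prices in response to the arriving request before the reservation becomes final, as the auctioneer of TTM does. This is a special case of a general policy.

### 4.2. Analysis of the Markets

#### 4.2.1. Preliminaries

We use one tool for lower bounds and one for upper bounds. They are proved in Appendices B and C.

For the first, let $k=\lceil\log_2n\rceil$ and $m=\lfloor n/k\rfloor$. Fix an integer $N\ge1$ and put

$$N_i=2^{k-i}N,\qquad\delta_i=\frac1{3mN_i}\quad(1\le i\le k),\qquad\varepsilon=\frac{\delta_1}n.$$

Let $\gamma_i=m\delta_i$ for $i<k$, and let $\gamma_k=\delta_k$. Indices are read cyclically modulo $k$. For distinct resources $v_1,\dots,v_k$, define

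$$b_i=\delta_ie_{v_i}+\gamma_ie_{v_{i+1}}.$$

Then $\|b_i+\varepsilon\mathbf 1\|\le1/N$. Since $\delta_{i+1}=2\delta_i$ for $i<k$, and $2^k\ge m$, we also have

$$\gamma_i\ge\frac m2\,\delta_{i+1}\qquad(1\le i\le k). \tag{9}$$

**PROPOSITION 4.1.** *Fix a deterministic policy, a class of QoS sets, and $\rho>0$. Suppose that, after every admissible history and for all distinct $v_1,\dots,v_k$, there are a set $F$ in the class and an index $i$ such that $b_i+\varepsilon\mathbf 1\in F$ and the policy answers $F$ with $r_{v_i}\ge\rho\delta_i$. Then its capacity factor on the class is at least $\rho/3$.*

For the second tool, put $B=n^{1/4}$.

**DEFINITION 4.1.** Let $t\ge0$, $\eta>0$, and $A>1$. A *$(t,\eta,A)$-rule* for a class of QoS sets receives a set $F$ in the class that meets $[0,1]^n$, a total order $\prec$ on the resources, and weights $\omega_v\ge1$ with $\prod_v\omega_v\le A$. It returns $r\in F$ with

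$$\omega_vr_v\le t+\eta B\quad\text{for all }v. \tag{10}$$

Moreover, for every $r^*\in F\cap[0,1]^n$ there must be numbers $q_{vl}\ge0$ such that, for all $v$ and $l$,

$$\omega_vr_v\le tr_v^*+\eta\sum_lq_{vl}, \tag{11}$$

$$\sum_vq_{vl}\le Br_l^*,\qquad\sum_{v\prec l}q_{vl}\le r_l^*. \tag{12}$$

The number $q_{vl}$ charges part of the reservation at $v$ to the witness's use of $l$.

**PROPOSITION 4.2.** *Given a $(t,\eta,A)$-rule, one can choose $\prec$ and $\omega$ before each arrival, from the past alone, so that the resulting policy has capacity factor at most*

$$6t+6\eta n^{3/4}+\frac{2\eta n}{\ln A}.$$

#### 4.2.2. Posted Prices

Up to a logarithmic term, posting prices in advance squares the factor $n^{\sigma/2}$ of Theorem 3.1.

**THEOREM 4.1.** *For small connections satisfying Assumption (E), the optimal capacity factor of a deterministic posted-price policy is $\Theta((n/\log n)^\sigma)$. The lower bound holds even for two-resource constraints $w_vr_v^{-1/\alpha}+w_ur_u^{-1/\alpha}\le D$, with weights that depend on the connection.*

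**PROOF.** **(i) Lower bound.** Given the posted prices and $v_1,\dots,v_k$, choose $i$ minimizing $\lambda_{v_i}\delta_i$. Write $v=v_i$ and $u=v_{i+1}$. By (9),

$$\lambda_u\gamma_i\ge\frac m2\lambda_u\delta_{i+1}\ge\frac m2\lambda_v\delta_i.$$

Present the set

$$F=\{r:(\delta_i/r_v)^{1/\alpha}+(\gamma_i/r_u)^{1/\alpha}\le2\}.$$

It contains $b_i$, so it is small and contains $b_i+\varepsilon\mathbf 1$.

At the cheapest reservation put $y=r_v/\delta_i$ and $z=r_u/\gamma_i$. The first-order condition is

$$(y/z)^{1/\sigma}=\frac{\lambda_u\gamma_i}{\lambda_v\delta_i},$$

and feasibility gives $z\ge2^{-\alpha}$. Thus $y\ge2^{-\alpha}(m/2)^\sigma$. Proposition 4.1 applies with this value of $\rho$.

**(ii) Upper bound.** Set

$$p=2+\frac1\alpha,\qquad A=B^{1/p},\qquad t=\Big(\frac n{\ln n}\Big)^\sigma,\qquad\eta=2^{1+1/\alpha}Kt^{-1/\alpha}.$$

Given $\prec$ and $\omega$, post the prices $\lambda_v=\prod_{u\succeq v}\omega_u^p$. Since $\omega_v^p\le\lambda_v\le B$, they satisfy

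$$\lambda_l\le B\lambda_v\omega_v^{-p}\ \text{ for all }v,l,\qquad\lambda_l\le\lambda_v\omega_v^{-p}\ \text{ for }v\prec l. \tag{13}$$

We show that taking any cheapest reservation $r$ is a $(t,\eta,A)$-rule. If $0\in F$, then $r=0$ and there is nothing to prove. Otherwise fix $r^*\in F$ and put $\xi_v=(r_v-tr_v^*/\omega_v)_+$.

For each integer $d\ge0$, apply (3) with $t2^{-d-1}$ in place of $t$, and use $c\le\lambda\cdot r^*$. This gives

$$\sum_{v:\,2^d\le\omega_v<2^{d+1}}\lambda_v\xi_v\le Kt^{-1/\alpha}2^{(d+1)/\alpha}\,\lambda\cdot r^*.$$

For these resources, $\omega_v^{1-p}\le2^{-d(1+1/\alpha)}$. Summing over $d$, we obtain

$$\sum_v\lambda_v\omega_v^{1-p}\xi_v\le\eta\,\lambda\cdot r^*. \tag{14}$$

Define

$$q_{vl}=\frac{\omega_v\xi_v\,\lambda_lr_l^*}{\eta\,\lambda\cdot r^*}.$$

Then $\eta\sum_lq_{vl}=\omega_v\xi_v$, which gives (11). Both parts of (12) follow from (13) and (14). Taking $r^*$ with $\|r^*\|\le1$ in (11) and (12) gives (10).

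The prices do not depend on $F$. Proposition 4.2 therefore yields a posted-price policy with factor $O(t+t^{-1/\alpha}n/\ln n)$. Because $\sigma/\alpha=1-\sigma$, this is $O((n/\log n)^\sigma)$. □

#### 4.2.3. Negotiated Prices and Strictly Convex QoS Sets

We now drop Assumption (E) and keep only the assumption made by TTM.

**THEOREM 4.2.** *Under Assumption (C), the optimal capacity factor is $\Theta(n/\log^2n)$. The lower bound holds for randomized policies and arbitrarily small connections. The upper bound is attained by a deterministic policy, for all convex QoS sets.*

**PROOF.** **(i) Lower bound.** Work in the coordinates $v_1,\dots,v_k$, and let $\Delta$ be the convex hull of $b_1,\dots,b_k$. Choose $\theta>0$ so small that $\theta|y|_2^2<\varepsilon$ on $\Delta+\varepsilon\mathbf 1$. Using Euclidean distance, define

$$G=\{y:\operatorname{dist}(y,\Delta+\varepsilon\mathbf 1)+\theta|y|_2^2\le\varepsilon\}.$$

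This set is compact and strictly convex, and

$$\Delta+\varepsilon\mathbf 1\subseteq G\subseteq\Delta+[0,2\varepsilon]^k.$$

Its upward closure $F$ in $\mathbb R^n_+$ satisfies (C) and contains every $b_i+\varepsilon\mathbf 1$.

Any $r\in F$ dominates a convex combination of the $b_i$. Some $b_{i-1}$ has weight at least $1/k$ in this combination, so (9) gives

$$r_{v_i}\ge\frac{\gamma_{i-1}}k\ge\frac m{2k}\delta_i.$$

By Proposition 4.1 the capacity factor is at least $m/(6k)=\Omega(n/\log^2n)$. Randomization does not help, by §2.

**(ii) Upper bound.** We construct a $(0,\eta,A)$-rule with $A=n^{1/8}$ and $\eta=1/\ln A$. If $0\in F$, return $0$. Otherwise let $F'=F\cap[0,1]^n$, a nonempty compact convex set. Number the resources in the order $\prec$. For a tentative reservation $r\in F'$, define

$$R_l(r)=\sum_{v<l}\omega_vr_v+\frac1B\sum_v\omega_vr_v\quad(1\le l\le n+1),$$

and set the prices $\lambda_l(r)=1/R_l(r)$ for $l\le n$.

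These prices are positive and continuous on $F'$. Apply Brouwer's theorem to the map sending $r$ to the Euclidean projection of $r-\lambda(r)$ onto $F'$. At a fixed point $r$, the prices $\lambda=\lambda(r)$ satisfy

$$\lambda\cdot r\le\lambda\cdot r^*\quad\text{for all }r^*\in F'.$$

The rule returns this $r$, which is cheapest in $F'$ at the prices it induces.

Since $\omega_l\ge1$,

$$\frac{R_{l+1}}{R_l}=1+\omega_l\lambda_lr_l\le\omega_l\exp(\lambda_lr_l).$$

Multiplying over $l$ gives $B+1\le A\exp(\lambda\cdot r)$. As $B=A^2$, it follows that

$$\lambda\cdot r^*\ge\lambda\cdot r\ge\ln A=1/\eta\quad\text{for all }r^*\in F'. \tag{15}$$

Set $q_{vl}=\omega_vr_v\lambda_lr_l^*$. Then (11) follows from (15), and (12) follows from the definition of $R_l$. Finally, $\omega_vr_v\le A\le A^2/\ln A=\eta B$, which is (10).

Proposition 4.2 gives a factor of at most $128n/\ln^2n+48n^{3/4}/\ln n$. □

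## 5. CONCLUSIONS—REFLECTIONS

When reservations are irrevocable and the future is unknown, matching static QoS allocation requires polynomially more capacity in the worst case. We comment on four features of this conclusion.

**(1) Capacity and welfare.** Theorems 3.1 and 4.2 also determine the best welfare guarantee at nominal capacity. Suppose the network irrevocably admits a fraction $f_j\in[0,1]$ of request $j$ and reserves $f_jr_j$, with $r_j\in F_j$. Let the utilities $u_j$ be concave and increasing, with $u_j(0)=0$. On an admissible sequence, the static optimum for the requests present is $\sum_ju_j(1)$.

A policy with factor $\Gamma\ge1$ retains at least $1/\Gamma$ of this optimum at all times, by taking $f_j=1/\Gamma$.

Conversely, suppose a deterministic scheme always retains a fraction $\rho$. Give the $j$th arrival the utility $Q^j\ln(1+f)$, where $Q=1+4/\rho$. Just after that arrival, the scheme's welfare is at most $Q^j(f_j+\rho/4)$, while the optimum is at least $Q^j/2$. Hence $f_j\ge\rho/4$, and the vectors $r_j$ form a policy with factor at most $4/\rho$.

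The best fraction that a deterministic scheme can guarantee at every instant of an admissible sequence is therefore $\Theta(n^{-1/4})$ for additive delay bounds, and $\Theta(\log^2n/n)$ under (C).

**(2) Allocation epochs.** Collecting requests and allocating them together at epochs does not avoid the lower bounds, because our sequences can be spread out to one event per epoch. The witnesses in those sequences never change. A network that knew the future could thus carry them at nominal capacity without revising any reservation.

**(3) The timing of prices.** On two-resource elastic routes, Theorem 3.1 gives a constant factor, while Theorem 4.1 forces a polynomial one. Seeing the request before committing to prices is therefore valuable even on very short routes. We have not studied randomized posted prices, or the number of negotiation rounds needed.

**(4) The worst case.** Our lower bounds use adversarial departures and freely chosen routes. They do not address the problem with known traffic statistics that TTM also mention, and special topologies may permit smaller factors.

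## APPENDIX A

### Proof of Proposition 3.1

Put $s=t^{-1/\alpha}$. If $s\ge1/2$, then (3) holds because its left side is at most $c$. Otherwise, (E) shows that $r'=tr^*\wedge(1-s)^{-\alpha}r$ lies in $F$. Coordinatewise,

$$r'\le(tr^*\wedge r)+\big((1-s)^{-\alpha}-1\big)r.$$

Since $c\le\lambda\cdot r'$ and $r-(tr^*\wedge r)=(r-tr^*)_+$, we obtain

$$\lambda\cdot(r-tr^*)_+\le\big((1-s)^{-\alpha}-1\big)c.$$

By convexity, $(1-s)^{-\alpha}-1\le2s(2^\alpha-1)\le Ks$ on $[0,1/2]$. This proves (3).

If $\lambda_v\ge1$ on $S$, then (3) gives $r(S)\le tr^*(S)+Kt^{-1/\alpha}c$ for all $t>0$. The choice $t=(c/r^*(S))^\sigma$ gives (4). If $r^*(S)=0$ or $c=0$, let $t\to\infty$ or $t\to0$, respectively. □

### Proof of Proposition 3.2

If $0\in F$, take $r=0$. Otherwise $c_0=\min_{r\in F}\|r\|$ is positive. Define

$$c_i=\min_{r\in F}\Big(r(P_i)+\frac{\|r\|}n\Big)\qquad(1\le i\le k).$$

Then $0<c_i\le2c_0$. Assign $i$ to the group $g\ge0$ for which $2^{-g}c_0<c_i\le2^{1-g}c_0$.

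For each nonempty group $g$, let $r^g$ attain the minimum for the largest index in that group. With $\beta=\sigma/(4\alpha)$ and $s_g=(1-2^{-\beta})2^{-\beta g}$, put

$$r=\bigwedge_gs_g^{-\alpha}r^g.$$

This point lies in $F$ by (2).

Let $i$ belong to group $g$, and let $S\subseteq P_i$. The prices defining $r^g$ are at least $1$ on $S$, and the corresponding minimum cost is less than $2c_i$. By (4) and the inequality $2^g\le2c_0/c_i$,

$$r(S)\le C2^{g\sigma/4}r^*(S)^{1-\sigma}c_i^\sigma\le C'r^*(S)^{1-\sigma}c_i^{3\sigma/4}c_0^{\sigma/4}.$$

Finally, $c_i\le r^*(P_i)+\|r^*\|/n$ and $c_0\le\|r^*\|$. □

## APPENDIX B

### Proof of Proposition 4.1

Choose $k$ disjoint pools of $m$ resources each. Every connection will receive a level in $\{1,\dots,k\}$. Let $c_i$ count the connections of level $i$ that are present. Starting from the empty network, repeat the following round as long as $c_i<mN_i$ for all $i$.

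1. Let $v_1$ be the first resource of pool $1$. For $i<k$, let $v_{i+1}$ be resource number $\lfloor c_i/N_i\rfloor+1$ of pool $i+1$.
2. Present the set $F$ supplied by the hypothesis. Give the connection the corresponding level $i$ and the witness $b_i+\varepsilon\mathbf 1$.
3. Terminate all connections of level greater than $i$.

We first check admissibility. At every moment $c_i\le mN_i$. The witness load on a resource of pool $i$ has three parts.

- Level $i$ contributes at most $mN_i\delta_i=1/3$.
- If $i>1$, at most $N_{i-1}$ of the connections present at level $i-1$ use this resource, by Step 1. They contribute at most $N_{i-1}\gamma_{i-1}=1/3$. If $i=1$, level $k$ contributes at most $mN_k\gamma_k=1/3$.
- At most $2mN_1$ connections are present, so the terms $\varepsilon\mathbf 1$ contribute at most $2/(3n)\le1/3$.

A resource outside the pools receives only the last part. Hence the sequence is admissible.

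Each round increases $(c_1,\dots,c_k)$ lexicographically, so the process ends with $c_i=mN_i$ for some $i$. The resource $v_i$ can change only as the result of a round of level less than $i$, and such a round terminates all connections of level $i$. Thus all $mN_i$ connections of level $i$ arrived with the same $v_i$. Its load is at least $mN_i\rho\delta_i=\rho/3$. □

## APPENDIX C

### Proof of Proposition 4.2

Define

$$H=t+\eta n^{3/4},\qquad W=2H+\frac{2\eta n}{\ln A},\qquad T=W+4H,$$

and, for $0\le y<T$,

$$\omega(y)=\max\Big\{1,\frac W{T-y}\Big\}.$$

The function $\omega$ is nondecreasing and equals $1$ on $[0,4H]$. Before each arrival, set $\omega_v=\omega(x_v)$. In the order $\prec$, list first the members of $Z=\{v:x_v>H\}$ by seniority, and then the other resources by index.

Since $T$ is the claimed bound, it suffices to prove that after every event

$$x_v<T\ \text{ for all }v,\qquad\prod_v\omega(x_v)\le A. \tag{16}$$

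This holds initially and is preserved by departures. Consider an arrival, and assume that (16) held at all earlier times, so that the rule has been applicable at every arrival up to and including this one.

By (10), a connection that finds load $y$ at $v$ reserves

$$r_v\le\frac H{\omega(y)}\le\min\Big\{H,\frac{T-y}2\Big\}. \tag{17}$$

This proves the first part of (16).

Next, at any time up to the present, sum (11) and the first part of (12) over the connections then present, using witnesses for that time. The result is $\sum_v(x_v-t)_+\le\eta Bn$. Every member of $Z$ contributes more than $\eta n^{3/4}$ to this sum. Hence, at all these times,

$$|Z|\le\sqrt n. \tag{18}$$

Now fix witnesses for the present time. For each connection $j$ present, let $\prec_j$ and $\omega_{jv}$ be the order and weights used at its arrival. Let $q^j_{vl}$ be the numbers associated with its witness.

Consider $v$ with $\omega(x_v)>1$, so that $x_v>4H$. Let $O_v$ be the set $Z$ just after $v$ last entered it. Let $J_v$ consist of the connections present that arrived strictly after that entry. By (17), the remaining connections contribute at most $2H$ to $x_v$.

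For $j\in J_v$, let $y_j$ be the part of the present load $x_v$ due to connections that arrived before $j$. This is at most the load that $j$ found at $v$. Therefore $\omega_{jv}\ge\omega(y_j)$ and, by (17), $r_{jv}\le(T-y_j)/2$. It follows that $\omega(y)\le2\omega_{jv}$ on $[y_j,y_j+r_{jv}]$. These intervals cover $[2H,x_v]$, so

$$\sum_{j\in J_v}\omega_{jv}r_{jv}\ge\frac12\int_{2H}^{x_v}\omega(y)\,dy=H+\frac W2\ln\omega(x_v). \tag{19}$$

We bound the same sum from above using (11). For $j\in J_v$, every $l\preceq_jv$ lies in $O_v$. By (1), (12), and (18), the corresponding terms $q^j_{vl}$ total at most $B|O_v|\le n^{3/4}$. Thus

$$\sum_{j\in J_v}\omega_{jv}r_{jv}\le H+\eta Y_v,\qquad\text{where }\ Y_v=\sum_j\sum_{l:\,v\prec_jl}q^j_{vl}. \tag{20}$$

The second part of (12) gives $\sum_vY_v\le\sum_j\|r_j^*\|\le n$. Combining (19) and (20), and summing over all $v$ with $\omega(x_v)>1$, we obtain

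$$\sum_v\ln\omega(x_v)\le\frac{2\eta n}W\le\ln A.$$

This proves the second part of (16). □
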